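# On the Number of Test Points in Debreu Type Equilibrium Problems for Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on how many points the convexity hypotheses of Peng, Lee and Yang must be tested for the generalized Debreu type equilibrium problem to be solvable. Their continuity, constraint and coercivity assumptions are kept. For costs with values in $R^m$ that are locally Lipschitz in the player's own strategy, it suffices that some weighted sum be quasiconvex on the convex hull of any $m+1$ strategies, the weight depending on these strategies. For continuous costs, $2m+2$ strategies suffice. A polynomial two-person game shows that $m$ strategies do not. For diagonal quasiconvexity itself, $m+1$ is again the exact number if the strategy sets are finite-dimensional and the costs have a descent direction on a dense set. Without the last condition there is no such bound. For every $d$, a game on $d$-dimensional simplices with three criteria, quadratic in the player's own strategy, passes the diagonal test on all $d$-point sets and has no equilibrium.

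**Key words:** diagonal quasiconvexity, generalized Debreu type equilibrium problem, Helly type theorem, multiobjective game, natural quasifunction

## 1. Introduction and Formulations

Debreu's equilibrium theorem [1] has been extended to vector-valued costs under several kinds of convexity assumption. One approach fixes a weight for each player and solves the resulting scalar game; see [2–4]. Ansari et al. [5] and Peng, Lee and Yang [6] assume that each cost is a natural quasifunction in the sense of [7], which makes every weighted sum quasiconvex. In [6], this case is derived from an existence theorem under partial diagonal quasiconvexity. That condition, like its predecessors in [8–10], involves all finite sets of strategies. In this paper we study what happens when only a bounded number of strategies is examined at a time.

We write $coA$, $affA$, $intA$ and $riA$ for the convex hull, affine hull, interior and relative interior of a set $A$.

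Let $I$ be an index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff topological vector spaces. Put $X=\prod_iX_i$ and $Y=\prod_iY_i$, and write $x=(x^i,x_i)$. Let $D_i:X\to2^{X_i}$, $T_i:X\to2^{Y_i}$, $C_i:X\to2^{R^{m_i}}$ and $\phi_i:X\times Y\to R^{m_i}$ be given. We denote by $\phi_i(x^i,y,z_i)$ the value of $\phi_i$ at $((x^i,z_i),y)$, and call $\phi_i(x^i,y,\cdot)$ a *section* of $\phi_i$.

The generalized Debreu type equilibrium problem of [6] (in short, G-Debreu VEP) asks for $(\bar x,\bar y)\in X\times Y$ such that, for every $i\in I$,
$$\bar x_i\in D_i(\bar x),\quad \bar y_i\in T_i(\bar x),\quad \phi_i(\bar x^i,\bar y,z_i)-\phi_i(\bar x,\bar y)\notin-intC_i(\bar x)\quad\forall z_i\in D_i(\bar x).$$

We retain the following hypotheses from [6, Theorem 4.1].

**(H1)** Each $D_i$ and $T_i$ has nonempty convex values and open lower sections, and $\{(x,y):x_i\in D_i(x),\ y_i\in T_i(x)\}$ is closed.

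**(H2)** Each $C_i(x)$ is a proper closed convex cone with nonempty interior, the map $x\mapsto R^{m_i}\setminus(-intC_i(x))$ is upper semicontinuous, and $\phi_i$ is continuous.

**(H3)** There are nonempty compact sets $K\subseteq X$, $L\subseteq Y$ and nonempty compact convex sets $B_i\subseteq X_i$, $A_i\subseteq Y_i$ with the following property. For each $(x,y)\notin K\times L$ there are $i\in I$ and $u_i\in B_i\cap D_i(x)$ such that $A_i\cap T_i(x)\ne\emptyset$ and $\phi_i(x^i,y,u_i)-\phi_i(x,y)\in-intC_i(x)$.

By a *multiobjective game* we mean the special case in which $I$ is finite, $Y$ is a singleton, each $X_i$ is compact and finite-dimensional, $D_i\equiv X_i$, $C_i\equiv R^{m_i}_+$, and $\phi_i$ is continuous. Then (H1)–(H3) hold, and the solutions are the weak Pareto–Nash equilibria. All our counterexamples are two-person games of this kind.

Our main result says that, under (H1)–(H3) and for locally Lipschitz sections, it is enough that *some* weighted sum be quasiconvex on the hull of any $m_i+1$ strategies. This number is optimal.

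The closest results known to us concern convex weighted sums. For two quadratic forms, Yuan's lemma [11] produces a convex weighted sum if one of the forms is convex on each line. In general, the weights that make a map into $R^m$ convex on a given segment form a convex set, so Helly's theorem produces a global weight from tests on $2m$ points. This argument is unavailable for quasiconvexity, which is not preserved by addition. Indeed, under our hypothesis there may be no global weight at all (Example 2.1). Approximate Carathéodory theorems [12, 13] also limit the number of points independently of the dimension, but at the price of an error. Our conclusions are exact.

Section 2 contains definitions and tools. Section 3 proves the existence results. Section 4 constructs the counterexamples and finds the exact number of test points for four classes of games.

## 2. Preliminaries

Let $M$ be a nonempty convex subset of a Hausdorff topological vector space, and let $C\subset R^m$ be a proper closed convex cone with nonempty interior. We write $a<b$ if $b-a\in intC$. A *weight* is a nonzero $\xi\in R^m$ with $\xi\cdot c\ge0$ for all $c\in C$. Thus $a<b$ implies $\xi\cdot a<\xi\cdot b$ for every weight $\xi$.

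DEFINITION 2.1. Let $k\ge1$. We consider two conditions on a map $g:M\to R^m$.

$(Q_k)$ For every $\Lambda\subseteq M$ with $1\le|\Lambda|\le k$, there is a weight $\xi$ such that $\xi\cdot g$ is quasiconvex on $co\Lambda$.

$(D_k)$ For every $\Lambda\subseteq M$ with $1\le|\Lambda|\le k$ and every $x\in co\Lambda$, there is $z\in\Lambda$ with $g(z)\not<g(x)$.

We call $g$ *diagonally quasiconvex* if $(D_k)$ holds for all $k$. This is the condition of [6, Definition 2.1(v)] for the bifunction $g(z)-g(x)$.

DEFINITION 2.2 [5–7]. Let $P$ be a closed convex cone. The map $g$ is a *natural $P$-quasifunction* if $g(x)\in co\{g(z),g(z')\}-P$ whenever $z,z'\in M$ and $x\in[z,z']$.

DEFINITION 2.3. (i) We call $g$ *locally Lipschitz* if it is so on the relative interior of every polytope contained in $M$.

(ii) Let $M$ be finite-dimensional, regarded as a subset of $affM$. We call $g$ *regular* if, at every point $p$ of a dense subset of $riM$, it is differentiable and $Dg(p)w<0$ for some $w$.

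For instance, a polynomial map whose derivative has rank $m$ at one point is regular.

PROPOSITION 2.1. (1) *A natural $P$-quasifunction with $P\subseteq C$ satisfies $(Q_k)$ for every $k$.*

(2) *$(Q_k)$ implies $(D_k)$.*

(3) *If $\dim M\le d$, then $(D_{d+1})$ implies diagonal quasiconvexity.*

*Proof.* In (1), every weighted sum is quasiconvex on $M$. Part (2) holds because a quasiconvex function on $co\Lambda$ attains its maximum on $\Lambda$. Part (3) is Carathéodory's theorem. □

Let $\Delta_d=\{u\in R_+^{d+1}:u_0+\dots+u_d=1\}$, with vertices $e_0,\dots,e_d$. The next example shows that $(Q_{m+1})$ does not provide a global weight.

EXAMPLE 2.1. Let $m\ge2$, $M=\Delta_{2m-1}$, $C=R^m_+$ and
$$g_l(u)=-(u_{2l-2}-\tfrac12)_+-(u_{2l-1}-\tfrac12)_+,\qquad l=1,\dots,m.$$
The $2m$ corners $\{u_j>\frac12\}$ are disjoint. Any $2m-1$ points therefore miss one corner, and so does their hull. On that hull the corresponding $g_l$ is a monotone function of one coordinate. Hence $(Q_{2m-1})$ holds, and so does $(Q_{m+1})$.

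However, if $\xi_l>0$, then $\xi\cdot g$ is negative at $e_{2l-2}$ and $e_{2l-1}$ and vanishes at their midpoint. Thus no weighted sum is quasiconvex on $M$.

We need three known tools. The first is [6, Corollary 3.1] applied to differences of costs.

LEMMA 2.1 [6]. *Assume (H1)–(H3). If, for all $i$ and $(x,y)$,*
$$x_i\notin co\{z_i\in X_i:\phi_i(x^i,y,z_i)-\phi_i(x,y)\in-intC_i(x)\},$$
*then the (G-Debreu VEP) has a solution.*

Below, *length* means one-dimensional Hausdorff measure $\mathcal H^1$.

LEMMA 2.2. *Let $h$ be a locally Lipschitz map from an open subset of $R^{\rho+1}$ to $R^n$, where $n\in\{\rho,\rho+1\}$. Let $Z$ be a null set containing all points where $h$ is not differentiable. Call $p$ ordinary if $p\notin Z$ and $Dh(p)$ is onto. Then the following holds for almost every ordinary point $b$.*

(i) *If $n=\rho+1$, every point of $h^{-1}(h(b))$ is ordinary.*

(ii) *If $n=\rho$, the fibre $h^{-1}(h(b))$ has locally finite length, and its non-ordinary points form a set of length zero.*

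*Proof.* The area and coarea formulas [14, Chapter 3] state that
$$\int_AJh=\int_{R^n}\mathcal H^{\rho+1-n}(A\cap h^{-1}(c))\,dc$$
for measurable $A$, where the Jacobian $Jh$ is positive exactly when $Dh$ is onto. Apply this to a compact exhaustion and to the set of non-ordinary points. The assertions follow for all fibres $h^{-1}(c)$ with $c$ outside a Borel null set $N$. Taking $A=h^{-1}(N)$ shows that almost every ordinary $b$ has $h(b)\notin N$. □

The third tool is a form of the Leray–Schauder continuation principle [15].

LEMMA 2.3. *Let $\Sigma$ be a $\rho$-simplex with relative boundary $\partial\Sigma$, and let $T:[0,1]\times\Sigma\to R^\rho$ be continuous. Suppose that $T(0,\cdot)$ is affine, injective, and vanishes at $w_0\in ri\Sigma$. Then the component of $T^{-1}(0)$ containing $(0,w_0)$ meets $(\{1\}\times\Sigma)\cup([0,1]\times\partial\Sigma)$.*

*Proof.* Otherwise some relatively open and closed part of the compact set $T^{-1}(0)$ contains $(0,w_0)$ and misses that union. On the slices of an isolating neighbourhood of this part, the Brouwer degree of $T(s,\cdot)$ is independent of $s$. But it is $\pm1$ at $s=0$ and $0$ at $s=1$. □

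## 3. Existence Results

THEOREM 3.1. *A continuous map $g:M\to R^m$ is diagonally quasiconvex in each of the following cases:*

(a) *$g$ is locally Lipschitz and satisfies $(Q_{m+1})$;*

(b) *$g$ satisfies $(Q_{2m+2})$;*

(c) *$M$ is finite-dimensional, and $g$ is regular and satisfies $(D_{m+1})$.*

Before proving this, we draw the consequence for equilibria.

THEOREM 3.2. *Let $I$ be any index set and assume (H1)–(H3). Suppose that, for each $i$ and $(x,y)$, the section $\phi_i(x^i,y,\cdot)$ satisfies (a), (b) or (c) of Theorem 3.1 with $m=m_i$ and $C=C_i(x)$. Then the (G-Debreu VEP) has a solution.*

*Proof.* Fix $i$ and $(x,y)$. By Theorem 3.1, the section is diagonally quasiconvex for the fixed cone $C_i(x)$. At the point $x_i$, this is the hypothesis of Lemma 2.1. □

Remark 3.1. Theorem 4.1 of [6] assumes that the sections are natural $P_i$-quasifunctions, with $P_i=\bigcap_xC_i(x)$. By Proposition 2.1(1), case (b) of Theorem 3.2 contains that theorem when the value spaces are finite-dimensional.

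We now prepare the proof of (a) and (b). Suppose that $g$ is continuous and not diagonally quasiconvex. Then some $x$ is a convex combination, with positive coefficients, of finitely many points $z_j$ with $g(z_j)<g(x)$. Let $\Pi$ be their hull, and identify $aff\Pi$ with $R^d$.

Move the $z_j$ slightly towards $x$, so that they lie in $ri\Pi$. After subtracting a constant from $g$, we may assume that $g(z_j)<0<g(x)$ for all $j$. Put
$$U=\{z\in ri\Pi:g(z)<0\},\qquad O=coU,\qquad \Omega=\{p\in O:g(p)>0\}. \tag{1}$$
These are nonempty open subsets of $R^d$.

For a finite set $\Lambda\subset O$, let $G(\Lambda)$ be the set of weights $\xi$ for which $\xi\cdot g$ is quasiconvex on $co\Lambda$. Let $\nu(\Lambda)$ be the dimension of its linear span. Enlarging $\Lambda$ can only shrink $G(\Lambda)$, and $\nu(\Lambda)=0$ means that $G(\Lambda)=\emptyset$. If $\xi\in G(\Lambda)$, $p\in co\Lambda$ and $z\in U\cap co\Lambda$, then
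$$\xi\cdot g(p)>0\quad\Longrightarrow\quad\xi\cdot g(q)\le\xi\cdot g(p)\quad\forall q\in[p,z]. \tag{2}$$

The first lemma removes the admissible weights at a cost of one or two points per dimension.

LEMMA 3.1. *In the setting (1), let $\Lambda\subset O$ be finite, and suppose that $co\Lambda$ contains a segment $[b,z]$ with $b\in\Omega$ and $z\in U$. Then one can make $G(\Lambda)$ empty by adding at most $2\nu(\Lambda)$ points of $O$ to $\Lambda$. If $g$ is locally Lipschitz and differentiable at almost every point of $[b,z]$, then $\nu(\Lambda)$ points suffice.*

*Proof.* Assume $G(\Lambda)\neq\emptyset$. Let $V$ be its span, and let $f$ be $g$ followed by the orthogonal projection onto $V$. Then $\xi\cdot f=\xi\cdot g$ for $\xi\in V$, so $f(b)\ne f(z)$.

Let $[b,p_0]$ be the longest initial part of $[b,z]$ on which $f$ is constant; possibly $p_0=b$. On a small ball $B\subset O$ about $p_0$ we have $g(b)+f(p)-f(b)>0$. Consequently,
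$$\xi\cdot g(p)>0\qquad\forall p\in B,\ \forall\xi\in G(\Lambda). \tag{3}$$
Since $O=coU$ is open, there are $z_1,\dots,z_r\in U$ whose hull contains $p_0$ in its interior. Shrink $B$ so that it lies in this interior.

We construct $\delta_0,\dots,\delta_r\in V$ with the following properties:

- $\delta_0\ne0$, and $-\delta_0$ is a nonnegative combination of $\delta_1,\dots,\delta_r$;
- $\xi\cdot\delta_0\le0$ for all $\xi\in G(\Lambda)$;
- for each $j\ge1$, adding two points to $\Lambda$ (one in the Lipschitz case) forces $\xi\cdot\delta_j\le0$ for all remaining weights.

In the Lipschitz case, the choice of $p_0$ and absolute continuity give $p\in B\cap[p_0,z]$ at which $g$ is differentiable and $\delta_0=Df(p)(z-p)\ne0$. Put $\delta_j=Df(p)(z_j-p)$. The vectors $z_j-p$ positively span $R^d$, which gives the first property. The other two follow from (2) and (3), the added point being $z_j$.

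In the continuous case, there are points $q_0\in[p_0,z]$ arbitrarily near $p_0$ with $\delta_0=f(q_0)-f(p_0)\ne0$. Write $p_0-q_0=\sum_j\mu_j(z_j-p_0)$, where $\mu_j\ge0$ and $\sum_j\mu_j\to0$ as $q_0\to p_0$. Define
$$q_j=\frac{q_0+\sum_{l\le j}\mu_lz_l}{1+\sum_{l\le j}\mu_l},\qquad \delta_j=f(q_j)-f(q_{j-1}),\qquad j=1,\dots,r.$$
Then $q_j\in[q_{j-1},z_j]$ and $q_r=p_0$, so $\delta_1+\dots+\delta_r=-\delta_0$. For $q_0$ near enough to $p_0$, all $q_j$ lie in $B$. Again (2) and (3) apply, the added points being $q_{j-1}$ and $z_j$.

By Carathéodory's theorem for cones, $-\delta_0$ is a combination, with strictly positive coefficients, of $s\ge1$ linearly independent vectors among $\delta_1,\dots,\delta_r$. Add the points belonging to these $s$ vectors. The sign conditions force every remaining weight to be orthogonal to all $s$ of them. Thus $\nu$ falls by at least $s$, while at most $2s$ (respectively $s$) points are added. We repeat until $\nu=0$. □

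Starting from $\Lambda=\{b,z\}$, Lemma 3.1 would give the number $m+2$ in case (a). The next lemma saves the last point by following a level curve of $g$.

LEMMA 3.2. *In the setting (1), suppose that $g$ is locally Lipschitz and satisfies $(D_{m+1})$. Then there are $\rho\in\{1,\dots,m\}$ and $\Lambda\subset O$ such that*
$$|\Lambda|=\rho+1,\qquad\nu(\Lambda)\le m-\rho.$$
*Moreover, $co\Lambda$ contains a segment from $\Omega$ to $U$ at almost every point of which $g$ is differentiable.*

*Proof.* By $(D_{m+1})$,
$$\Omega\cap coS=\emptyset\qquad\text{whenever }S\subset U,\ |S|\le m+1. \tag{4}$$

*Step 1: the rank.* By Rademacher's theorem, $g$ is differentiable almost everywhere in $O$. Let $\rho$ be the largest rank that $Dg$ takes on a subset of $\Omega$ of positive measure. If $\rho=0$, then $g$ is locally constant on $\Omega$. A level set through a point of $\Omega$ is then open and closed in $O$, which is impossible since $U\neq\emptyset$. Hence $1\le\rho\le m$.

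Let $Z$ consist of the points of $O$ where $g$ is not differentiable and the points of $\Omega$ where its rank exceeds $\rho$. This is a null set. Choose $\rho$ coordinates of $g$, forming a map $h:O\to R^\rho$, such that $Dh$ is onto on a subset of $\Omega$ of positive measure. Then
$$\ker Dg(p)=\ker Dh(p)\qquad\text{if }p\in\Omega\setminus Z\text{ and }Dh(p)\text{ is onto}. \tag{5}$$

*Step 2: a simplex.* If $b\in\Omega$ and $Dh(b)$ is onto, the set $Dh(b)(U-b)$ is open and has $0$ in its hull. It therefore contains the vertices of a $\rho$-simplex with $0$ in its interior. Indeed, take a minimal subset whose hull contains $0$, and replace one of its points by a small simplex around that point in the complementary directions.

This property survives small changes of the corresponding points of $U$, so these may be taken from a countable dense set. Hence there is a single set $S=\{z_0,\dots,z_\rho\}\subset U$ such that
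$$E=\big\{b\in\Omega\setminus Z:\ 0\in int\,co\{Dh(b)(z_j-b):0\le j\le\rho\}\big\}$$
has positive measure. In particular, $S$ is affinely independent.

For $b\in E$, the map $w\mapsto Dh(b)(w-b)$ is injective on $affS$, and its zero lies in $ri\,coS$. If $b$ belonged to $affS$, it would be this zero, contrary to (4). Thus $E\cap affS=\emptyset$.

*Step 3: the choice of $b$.* By Fubini's theorem in polar coordinates about $affS$, there is a $(\rho+1)$-dimensional affine subspace $F\supset S$ in which $E\cap F$ has positive measure and $Z\cap F$ is null. For $b\in F\setminus affS$, put
$$F_j(b)=aff\big(\{b\}\cup(S\setminus\{z_j\})\big).$$

Let $\lambda_0,\dots,\lambda_\rho,\lambda_*$ be barycentric coordinates on $F$ with respect to $S$ and one further point. On $F\setminus affS$, the level sets of $\lambda_j/\lambda_*$ are the sets $F_j(b)\setminus affS$. Consider
$$H_j=(h,\lambda_j/\lambda_*):(F\cap O)\setminus affS\to R^{\rho+1}.$$
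For $p\notin Z$, the derivative $DH_j(p)$ is invertible exactly when $Dh(p)$ is injective on the direction space of $F_j(p)$. This holds for $p\in E\cap F$, because any $\rho$ of the vectors $Dh(p)(z_l-p)$ are linearly independent.

Apply Lemma 2.2 to $h|_{F\cap O}$ and to each $H_j$, and use Fubini's theorem once more. We obtain $b\in E\cap F$ with three properties.

1. The fibre $\{p\in F\cap O:h(p)=h(b)\}$ has locally finite length. Outside a set of length zero, its points $p$ are not in $Z$ and have $Dh(p)$ onto.
2. For each $j$, if $H_j(a)=H_j(b)$, then $a\notin Z$ and $DH_j(a)$ is invertible.
3. For each $j$, the set $Z\cap F_j(b)$ is null in $F_j(b)$.

*Step 4: a second point with the same value.* On $[0,1]\times coS$ define
$$T(s,w)=\frac{h(b+s(w-b))-h(b)}{s}\quad(s>0),\qquad T(0,w)=Dh(b)(w-b).$$
This map is continuous because $h$ is differentiable at $b$. Let $\Gamma$ be the component given by Lemma 2.3, and let $A$ be its image under $(s,w)\mapsto b+s(w-b)$. Then $A$ is compact and connected, contains $b$, and lies in the fibre of property 1.

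A compact connected set of finite length is arcwise connected [16, Section 3.2], and its arcs are rectifiable. Let $\gamma$ be an arc in $A$ starting at $b$, parametrized by arclength. By property 1 and (5), the Lipschitz map $g\circ\gamma$ has derivative zero almost everywhere on $\gamma^{-1}(\Omega)$. The set of parameters at which $g\circ\gamma=g(b)$ is therefore open and closed. Hence $g=g(b)$ on $A$, and $A\subset\Omega$.

By (4), $A$ misses $coS$, so $\Gamma$ misses $\{1\}\times coS$. Lemma 2.3 now gives an index $j$ and a point
$$a=b+s(w-b)\in A,\qquad0<s<1,\quad w\in co(S\setminus\{z_j\}).$$
We have $g(a)=g(b)$ and $H_j(a)=H_j(b)$. By property 2, $Dg(a)$ exists and is injective on the $\rho$-dimensional direction space $W$ of $F_j(b)$.

*Step 5: the set $\Lambda$.* Dilate $S\setminus\{z_j\}$ about its barycentre by a factor slightly larger than $1$, obtaining $S'\subset U$. Put $\Lambda=\{b\}\cup S'$. Then $aff\Lambda=F_j(b)$ and $a\in ri\,co\Lambda$. For $\xi\in G(\Lambda)$,
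$$\max_{co\Lambda}\xi\cdot g=\max_\Lambda\xi\cdot g=\xi\cdot g(b)=\xi\cdot g(a).$$
Thus $a$ is a relative interior maximizer, and $\xi$ is orthogonal to $Dg(a)W$. This proves $\nu(\Lambda)\le m-\rho$.

Finally, by property 3, the segment $[b,z]$ meets $Z$ in a set of length zero for almost every $z\in coS'$. (If $\rho=1$, this holds for the single point of $S'$.) Choosing such a $z$ near a vertex ensures $z\in U$. □

*Proof of Theorem 3.1.* Suppose that $g$ is not diagonally quasiconvex.

(a) By Proposition 2.1(2), $g$ satisfies $(D_{m+1})$. Apply Lemma 3.1 to the set $\Lambda$ of Lemma 3.2. This gives a set of at most $(\rho+1)+(m-\rho)=m+1$ points on whose hull no weighted sum is quasiconvex, contrary to $(Q_{m+1})$.

(b) Apply Lemma 3.1 to $\{b,z\}$, with any $b\in\Omega$ and $z\in U$. The resulting set has at most $2m+2$ points and contradicts $(Q_{2m+2})$.

(c) Let $x=\sum_j\alpha_jz_j$ be a convex combination with $g(z_j)<g(x)$ for all $j$. Contract all these points slightly towards a point of $riM$, and then translate them slightly. We may thus assume that they lie in $riM$ and that $Dg(x)w<0$ for some $w$.

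For small $\tau>0$, the points $z_j'=z_j-\tau w$ lie in $M$ and satisfy $g(z_j')<g(x)$. Also,
$$\sum_j\alpha_jDg(x)(z_j'-x)=-\tau Dg(x)w>0.$$
By Carathéodory's theorem for cones in $R^m$, some convex combination $\bar z$ of at most $m$ of the $z'_j$ satisfies $Dg(x)(\bar z-x)>0$. For small $s>0$, the point $z^*=x-s(\bar z-x)$ lies in $M$ and $g(z^*)<g(x)$. Since $x\in[z^*,\bar z]$, this contradicts $(D_{m+1})$. □

## 4. Applications and Lower Bounds

We now turn to multiobjective games, so that $<$ means strict inequality in every coordinate. We first convert a single map into a game without equilibria. The second player only copies the first, as in the imitation games of [17].

LEMMA 4.1. *Let $g:\Delta_d\to R^m$ be continuous, and suppose that some $c\in ri\Delta_d$ satisfies $g(e_j)<g(c)$ for all $j$. Then there are injective affine maps $A_v:\Delta_d\to\Delta_d$, depending polynomially on $v\in\Delta_d$, such that the game*
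$$\phi_1(u,v)=g(A_vu),\qquad\phi_2(u,v)=\|u-v\|^2,\qquad u,v\in\Delta_d,$$
*has no solution. Here player 1 chooses $u$ and player 2 chooses $v$.*

*Proof.* For small $\eta>0$, put
$$\tau_j(v)=\frac{c_j/(v_j+\eta)}{\max_l\,c_l/(v_l+\eta)}.$$
By the Weierstrass theorem, there are polynomials $t_j$ with $0<t_j\le1$ and $|t_j-\tau_j|\le\eta$ on $\Delta_d$. Define
$$A_vu=c+\sum_jt_j(v)u_j(e_j-c).$$
This map sends $e_j$ into $[c,e_j]$, so it maps $\Delta_d$ into itself. If $A_vu=A_vu'$, the vector $(t_j(v)(u_j-u'_j))_j$ is a multiple of $c$. The differences $u_j-u_j'$ then have a common sign and sum zero, so $u=u'$.

Since $\sum_j\tau_j(v)(v_j+\eta)(e_j-c)=0$, we have $A_vv=c+O(\eta)$. For an index $j$ with $\tau_j(v)=1$, we have $A_ve_j=e_j+O(\eta)$. Both estimates are uniform in $v$. Thus, for small $\eta$, every $v$ admits a $j$ with $g(A_ve_j)<g(A_vv)$.

At a solution, player 2 must choose $v=u$. Player 1 can then improve every criterion by moving to $e_j$, a contradiction. □

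The sections $g\circ A_v$ inherit $(Q_k)$, $(D_k)$, regularity and any bound on the polynomial degree from $g$. The sections of $\phi_2$ are regular convex quadratics.

THEOREM 4.1. *For every $m\ge1$, there is a two-person multiobjective game on $\Delta_m\times\Delta_m$ with $m_1=m$, $m_2=1$ and polynomial costs, which has no solution although all its sections are regular and satisfy $(Q_m)$. Hence $m+1$ cannot be replaced by $m$ in cases (a) and (c) of Theorems 3.1 and 3.2.*

*Proof.* Put $q(u)=u_0u_1(u_0+u_1)$ and $\delta=(m+1)^{-3}$. For an integer $n\ge2$, define
$$g_1(u)=q(u)+\delta\|u\|^2,\qquad g_l(u)=u_l-u_l^n\quad(2\le l\le m).$$
At the barycentre $c$, we have $g_1(c)>2\delta>g_1(e_j)$, and $g_l(c)>0=g_l(e_j)$ for $l\ge2$. In the coordinates $u_1,\dots,u_m$, the Jacobian determinant of $g$ is
$$(u_0-u_1)(u_0+u_1-2\delta)\prod_{l=2}^m(1-nu_l^{n-1}).$$
It does not vanish identically, so $g$ is regular.

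By Lemma 4.1, it remains to show that, for large $n$, some $g_l$ is quasiconvex on the hull of any $m$ points. This is trivial for $m=1$. Let $m\ge2$, and suppose that it fails for sets $\Lambda_n$ along a sequence $n\to\infty$.

The function $s-s^n$ increases on $[0,s_n]$, where $s_n=n^{-1/(n-1)}\to1$. So for each $l\ge2$, the set $\Lambda_n$ contains a point with $u_l>s_n$. These $m-1$ points are distinct for large $n$ and converge to $e_2,\dots,e_m$. Let $z^n$ be the remaining point of $\Lambda_n$, repeating a point if necessary.

Since $g_1$ is not convex on $co\Lambda_n$, there are $p^n\in co\Lambda_n$ and a unit vector $w^n$ parallel to $aff\Lambda_n$ with $D^2q(p^n)(w^n,w^n)<-2\delta$. Passing to a subsequence, we obtain limits $z,p,w$ with
$$p\in co\{z,e_2,\dots,e_m\},\qquad D^2q(p)(w,w)\le-2\delta. \tag{6}$$

If $(z_0,z_1)=(0,0)$, then $(p_0,p_1)=(0,0)$ and $D^2q(p)=0$, contrary to (6). Otherwise $z,e_2,\dots,e_m$ are affinely independent, so $w$ is parallel to their affine hull. Then $(p_0,p_1)=\alpha(z_0,z_1)$ and $(w_0,w_1)=\beta(z_0,z_1)$ for some $\alpha\ge0$ and $\beta\in R$. By homogeneity,
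$$D^2q(p)(w,w)=6\alpha\beta^2q(z)\ge0,$$
again contrary to (6). □

The next theorem shows that regularity cannot be dropped from case (c), even if $m+1$ is replaced by any larger number depending only on $m$.

THEOREM 4.2. *For every $d\ge1$, there are two-person multiobjective games on $\Delta_d\times\Delta_d$ which have no solution although all their sections satisfy $(D_d)$. One can take $\phi_2=\|u-v\|^2$ and either of the following:*

(i) *$m_1=2$ and $\phi_1$ of class $C^\infty$;*

(ii) *$m_1=3$ and $\phi_1$ polynomial, with sections of degree at most two.*

*Proof.* Let $c=(\frac12,\frac1{2d},\dots,\frac1{2d})$. This point is not in the hull of any $d$ vertices. By Lemma 4.1, it suffices to find a map $g$ of the stated kind that satisfies $(D_d)$ and $g(e_j)<g(c)$ for all $j$.

(i) Let $\alpha\ge0$ be smooth, positive at $c$, and supported within distance $\varepsilon$ of $c$. Let $\beta\ge0$ be smooth, positive at the vertices, and supported within distance $\varepsilon$ of them. Put $g=(\alpha,-\beta)$. For small $\varepsilon$ we have $g(e_j)<g(c)$.

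If $g(z)<g(x)$, then $\alpha(x)>0$ and $\beta(z)>0$. A violation of $(D_d)$ would therefore put $c$ within distance $2\varepsilon$ of a facet. This is impossible for small $\varepsilon$.

(ii) Define
$$t(u)=1-2u_0,\qquad h(u)=\sum_{j=1}^d\Big(u_j-\frac{1-u_0}d\Big)^2-\frac{d-1}{2d}\,t(u)(1+t(u)).$$
On $\{t=0\}$ we have $h\ge0$, with equality only at $c$. The set $\{t=-1\}$ is the vertex $e_0$, where $h=0$. On $\{t=1\}$ we have $h=\sum_{j\ge1}u_j^2-1$. Thus $h\le0$ on $\{|t|=1\}$, with equality exactly at the vertices.

For $0<\varepsilon<1$, put
$$g=\big(-t^2+(1-\varepsilon)t,\ \ -t^2-(1-\varepsilon)t,\ \ -h-\varepsilon t^2\big).$$
Then $g(e_j)<0=g(c)$. If $g(z)<g(x)$, then
$$t(z)^2-t(x)^2>(1-\varepsilon)|t(z)-t(x)|,\qquad h(z)>h(x)-\varepsilon. \tag{7}$$
The first inequality leaves two possibilities:

- $t(z)>t(x)$ and $t(z)+t(x)>1-\varepsilon$;
- $t(z)<t(x)$ and $t(z)+t(x)<-(1-\varepsilon)$.

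Suppose that $x\in co\{z^1,\dots,z^d\}$ and $g(z^j)<g(x)$ for all $j$. Since $t$ is affine, both possibilities occur among the $z^j$. As $|t|\le1$, it follows that $|t(x)|<\varepsilon$ and $|t(z^j)|>1-2\varepsilon$ for every $j$.

If such points existed for arbitrarily small $\varepsilon$, compactness and (7) would give limit points with
$$x\in co\{z^1,\dots,z^d\},\qquad t(x)=0,\qquad|t(z^j)|=1,\qquad0\ge h(z^j)\ge h(x)\ge0.$$
Then $x=c$ and every $z^j$ is a vertex, which is impossible. Hence $(D_d)$ holds for all small $\varepsilon$. □

COROLLARY 4.1. *Let $m,d\ge1$. Consider multiobjective games in which every player has at most $m$ criteria and a strategy set of dimension at most $d$. The least $k$ for which the indicated condition on all sections guarantees a solution is as follows.*

| Sections | Condition | Least $k$ |
|---|---|---|
| locally Lipschitz | $(Q_k)$ | $\min\{m,d\}+1$ |
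| regular | $(D_k)$ | $\min\{m,d\}+1$ |
| of class $C^\infty$, with $m\ge2$ | $(D_k)$ | $d+1$ |
| polynomial of degree at most two, with $m\ge3$ | $(D_k)$ | $d+1$ |

*Proof.* The upper bounds follow from Theorem 3.2, Proposition 2.1 and Lemma 2.1. The lower bounds follow from Theorem 4.1, applied with $\min\{m,d\}$ criteria, and from Theorem 4.2. □

Remark 4.1. For $d\ge3$, three criteria are necessary in Theorem 4.2(ii). Indeed, let $g$ have two coordinates of degree at most two and satisfy $(D_3)$. We show that it is diagonally quasiconvex. If $Dg$ has rank two somewhere, Theorem 3.1(c) applies.

Otherwise the matrices $Dg(p)$ form an affine family of rank at most one. Any two nonzero members share their image or their kernel, and hence all nonzero members share one of the two.

If the image is common, then $g=a_0+fa$ with $f$ scalar. Either $g(z)<g(x)$ never holds, or, after a change of sign, it means $f(z)<f(x)$. In the latter case $(D_2)$ makes $f$ quasiconvex.

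If the kernel is common, then $g$ depends on one linear form. Every value of $g$ on $co\Lambda$ is then taken on a segment joining two points of $\Lambda$, and $(D_2)$ again suffices.

Remark 4.2. For sections that are merely continuous, on strategy sets of unrestricted dimension, Theorems 3.2 and 4.1 place the least sufficient $k$ in $(Q_k)$ between $m+1$ and $2m+2$. We have not determined its exact value.

## References

1. Debreu, G. (1952), A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences of the USA* 38, 886–893.
2. Shapley, L.S. (1959), Equilibrium points in games with vector payoffs. *Naval Research Logistics Quarterly* 6, 57–61.
3. Wang, S.Y. (1993), Existence of a Pareto equilibrium. *Journal of Optimization Theory and Applications* 79, 373–384.
4. Patriche, M. (2013), Existence of equilibrium for multiobjective games in abstract convex spaces. arXiv:1304.0338.
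5. Ansari, Q.H., Chan, W.K. and Yang, X.Q. (2004), The system of vector quasi-equilibrium problems with applications. *Journal of Global Optimization* 29, 45–57.
6. Peng, J.-W., Lee, H.-W.J. and Yang, X.-M. (2006), On system of generalized vector quasi-equilibrium problems with set-valued maps. *Journal of Global Optimization* 36, 139–158.
7. Tanaka, T. (1994), Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions. *Journal of Optimization Theory and Applications* 81, 355–377.
8. Shafer, W. and Sonnenschein, H. (1975), Equilibrium in abstract economies without ordered preferences. *Journal of Mathematical Economics* 2, 345–348.
9. Yannelis, N.C. and Prabhakar, N.D. (1983), Existence of maximal elements and equilibria in linear topological spaces. *Journal of Mathematical Economics* 12, 233–245.
10. Zhou, J.X. and Chen, G. (1988), Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. *Journal of Mathematical Analysis and Applications* 132, 213–225.
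11. Yuan, Y. (1990), On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming* 47, 53–63.
12. Adiprasito, K., Bárány, I., Mustafa, N.H. and Terpai, T. (2020), Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry* 64, 233–258.
13. Tinarrage, R. (2026), Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.
14. Evans, L.C. and Gariepy, R.F. (1992), *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.
15. Leray, J. and Schauder, J. (1934), Topologie et équations fonctionnelles. *Annales Scientifiques de l'École Normale Supérieure* 51, 45–78.
16. Falconer, K.J. (1985), *The Geometry of Fractal Sets*. Cambridge University Press, Cambridge.
17. McLennan, A. and Tourky, R. (2010), Imitation games and computation. *Games and Economic Behavior* 70, 4–11.
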